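# The Exact Lifespan of a Secret Block Structure over an Arbitrary Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter can hide block-sparse messages by keeping the block structure secret, but each reuse of the structure leaks information about it. We determine this leakage to first order for every eavesdropper channel, with no restriction on the eavesdropper's computing power. Each coordinate of the key leaks at a constant rate until it is exhausted, and the rates are given by a polymatroid attached to a single transmission. For a noisy Gaussian channel matrix, all coordinates expire together, at Shannon's unicity distance. In the sparse regime we compute this distance in closed form and prove that it is a sharp threshold for the messages. Before it, no estimator is asymptotically better than guessing zero. After it, the eavesdropper is as accurate as the legitimate receiver. This gives the exact relation between communication rate and key lifespan.

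## 1 Introduction

Privacy schemes based on compressed sensing usually keep the sensing matrix secret. Ferreira Da Costa and Mitra [1] proposed an alternative for a public matrix fixed by the environment. Alice and Bob share a partition of the $N$ coordinates into $R$ blocks, and every message is supported on a few blocks. Bob then faces a block-sparse inverse problem, while Eve appears to face an unstructured one. The value of the scheme depends on how long one partition can be reused.

This question has mainly been studied through particular attacks. In [1], a fourth-moment attack is stated to succeed with order $N^4\log^4N/(M^4d)$ snapshots, for $M$ measurements and blocks of length $d$. The relation between rate and lifespan is left open there. The sequel [2] allows noise, analyzes spectral clustering of the moments, and gives a statistical lower bound as evidence that this strategy is nearly optimal. A related spectral method appears in [3]. These works do not determine how much an arbitrary eavesdropper learns about the key or the messages.

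Shannon's random cipher model [4, 5] suggests an answer: the key should be lost at a constant rate until its entropy runs out. A block structure is far from a random cipher, however. It resembles a multiple-access system in which each coordinate sends its block label, using the activity sequence of that block as a codeword. Independent codebooks lead to polymatroid formulas [6], and Gaussian systems with many users or a common codebook are studied in [7, 8]. Here all $N$ users share one codebook, each codeword is used about $N/R$ times, and the channel has no symmetry. Competing keys therefore produce strongly dependent signals, and the usual random coding argument does not apply.

### 1.1 Communication with a Reused Block Structure

The key $B=(B_1,\dots,B_N)$ is uniform on $[R]^N$, and $d=N/R$ is the mean block length. At each time $\ell\le L$, Alice draws an activity pattern $c_\ell\in\{0,1\}^R$ with independent Bernoulli$(p)$ entries. Her message has support
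$$s_\ell=(c_\ell(B_1),\dots,c_\ell(B_N)).$$
Eve receives $y_\ell\sim W(\cdot\mid s_\ell)$, independently over $\ell$ given the supports. The channel $W$ is **any** Markov kernel from $\{0,1\}^N$ to a standard Borel space. The linear model of [1, 2] is the case
$$y_\ell=Ax_\ell+\sigma e_\ell,\qquad x_\ell=s_\ell\odot z_\ell,\tag{1}$$
where $A\in\mathbb R^{M\times N}$ is public and $z_\ell,e_\ell$ are independent standard Gaussian vectors.

### 1.2 Contributions and Paper Organization

Section 2 states the main result, Theorem 1. It is a formula for the leakage with an error bound that is uniform over all channels. Corollary 2 identifies which part of the key is exposed at each time, and how far key reuse is from using a fresh key for every message.

Section 3 treats Gaussian matrices. Theorem 5 locates the all-or-nothing transition of Eve's estimation error, from which we obtain the relation between rate and lifespan. Proofs are in the appendices.

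### 1.3 Notation

Logarithms are natural, $h(\cdot)$ is the binary entropy, and $h=h(p)$. We write $Y=(y_\ell)_{\ell\le L}$ and $C=(c_\ell)_{\ell\le L}$, and $(c,s,x,y)$ denotes a generic snapshot. Binary vectors are identified with their supports. Subvectors are written $s_T$, and $E_{<j}=\bigcup_{i<j}E_i$. Matrix norms are spectral unless marked otherwise. Constants in $O(\cdot)$ are absolute, except in the proof of Theorem 5, where they may depend on its fixed parameters. Throughout, $R\ge2$ and
$$\eta=(\log R)^{-1/8},\qquad e^{-1/\eta}\le p\le \tfrac12,\qquad \mathcal E=\Big(\eta+\frac1d\Big)N(\log R+Lh).\tag{2}$$

## 2 Privacy over an Arbitrary Channel

### 2.1 Leakage Rates of a Single Snapshot

For $T\subseteq[N]$, let
$$\rho(T)=I(s_T;y\mid s_{T^c},c).$$
Given $c$, the entries of $s$ are independent Bernoulli$(|c|/R)$. Thus $\rho$ describes one use of the channel with an unstructured support. It is nondecreasing and submodular, with $\rho(\emptyset)=0$.

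We use the *principal partition* [9] of a nondecreasing set function $f$ with $f(\emptyset)=0$. Choose $E_1,E_2,\dots$ successively, where $E_j$ minimizes
$$\frac{f(E_{<j}\cup J)-f(E_{<j})}{|J|}$$
over the nonempty sets $J$ of remaining elements. The minimum is the *slope* of $E_j$. The slopes are nondecreasing, because $E_j\cup E_{j+1}$ was a candidate at step $j$.

Apply this construction to $\rho$. The *leakage rate* $r_i\in[0,h]$ is the slope of the part containing $i$.

### 2.2 Leakage under Many Snapshots

**Theorem 1 (Leakage formula).** *Assume (2). For every channel $W$ and all $N,L$, let*
$$\mathcal I_L=\sum_{i=1}^N\min\{\log R,\,Lr_i\}=\min_{T\subseteq[N]}\big\{(N-|T|)\log R+L\rho(T)\big\}.\tag{3}$$
*Then*
$$0\le\mathcal I_L-I(B;Y\mid C)=O\big(\eta N(\log R+Lh)\big),\qquad I(B;Y)=\mathcal I_L+O(\mathcal E).$$

The key has entropy $N\log R$. The error is negligible on this scale when $R,d\to\infty$ and $Lh=O(\log R)$, however large $N$ is. In model (1), no assumption is made on $A$ or $\sigma$.

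**Corollary 2 (Lifespans).** *Assume (2).*

1. *The equivocation is $H(B\mid Y)=\sum_i(\log R-Lr_i)_+ +O(\mathcal E)$. The expired coordinates $X=\{i:Lr_i\ge\log R\}$ satisfy $H(B_X\mid Y)=O(\mathcal E)$.*
2. *Let $P$ be the law of $(C,Y)$, and let $P^\circ$ be its law when a new key is drawn for every snapshot. Then*
$$D(P\,\|\,P^\circ)=\sum_i(Lr_i-\log R)_+ +O(\mathcal E).$$

Coordinate $i$ thus has lifespan $(\log R)/r_i$. Until the first lifespan ends, reusing the key is equivalent, to first order in relative entropy, to refreshing it at every transmission.

The blocks in [1] have exactly equal lengths. For noisy linear channels, this has little effect on the leakage.

**Proposition 3 (Equal block lengths).** *In (1), suppose that $\sigma>0$, that $d$ is an integer, and that the columns of $A$ have norm at most $a$. Drawing $B$ uniformly among keys with all blocks of length $d$ changes $I(B;Y\mid C)$ by*
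$$O\Big(N+Nd^{-1/2}\big[\log R+Lp\log(1+a^2/\sigma^2)\big]\Big).$$

### 2.3 Idea of the Proof

The difficult direction is to show that Eve learns at least $\mathcal I_L$. We compare a snapshot with a direct disclosure of a random hash of the key labels, carrying about $\Lambda$ nats per coordinate. On a part with slope $r$, one snapshot turns out to be at least as informative as receiving this hash with probability $r/\Lambda$, up to a small error. This holds *whatever Eve already knows*. The snapshots can therefore be replaced one at a time by hashes, whose total information is easy to compute.

The proof of this comparison borrows three classical ideas: hashing of block sources [10], tensorization of maximal correlation [11], and the random-order chain rule behind the area theorem [12].

## 3 Eavesdropping over a Gaussian Channel

We now take model (1) with $\sigma>0$. The matrix $A$ has independent $\mathcal N(0,1/M)$ entries and is the same in all snapshots. Bob and Eve see the same outputs.

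### 3.1 A Single Unicity Distance

**Proposition 4 (Shannon's formula).** *Assume (2), and let $\Delta=I(s;y\mid A,c)$. For all $M,N,L$, both $I(B;Y\mid A)$ and $I(B;Y\mid A,C)$ equal*
$$\min\{N\log R,\,L\Delta\}+O\big(\mathcal E+L\sqrt{pN}/\sigma\big).$$

### 3.2 Estimation of the Messages

Fix $\alpha\ge1$ and $\sigma>0$, and consider the sparse regime
$$p\to0,\qquad \frac{M}{pN}\to\alpha,\qquad \log^2(1/p)=o\big(\min\{d,(\log R)^{1/8}\}\big).\tag{4}$$
Let $\mu_\alpha$ be the Marchenko–Pastur law with mean $1$ and ratio $1/\alpha$. It is the limiting spectral law of $A_s^{\mathsf T}A_s$ [13]. Define
$$\mathsf C=\frac\alpha2\log\Big(1+\frac1{\alpha\sigma^2}\Big),\qquad \mathsf R=\frac12\int\log\Big(1+\frac\lambda{\sigma^2}\Big)d\mu_\alpha(\lambda),\qquad \mathsf D=\int\frac{\sigma^2\,d\mu_\alpha(\lambda)}{\sigma^2+\lambda}.$$
Jensen's inequality, applied to the limiting spectrum of $A_sA_s^{\mathsf T}$, gives $\mathsf C>\mathsf R$.

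**Theorem 5 (All or nothing).** *Assume (4), fix $\varepsilon\in(0,1)$, and set*
$$L_*=\frac{\log R}{p\,(\mathsf C-\mathsf R)}.$$
*Bob's error satisfies $\mathbb E\|x-\mathbb E[x\mid y,A,B]\|^2/(pN)\to\mathsf D$. Eve's error on any one of the $L$ messages satisfies*
$$\frac{\mathbb E\|x_\ell-\mathbb E[x_\ell\mid Y,A]\|^2}{pN}\longrightarrow\begin{cases}1&\text{if }L\le(1-\varepsilon)L_*,\\ \mathsf D&\text{if }L\ge(1+\varepsilon)L_*.\end{cases}$$

The value $1$ is the error of the zero estimator, whereas $\mathsf D\to0$ as $\sigma\to0$. An all-or-nothing transition for a single binary sparse vector was proved in [14], whose area argument we adapt to pass from information to estimation error.

### 3.3 Rate and Lifespan

To first order, $pN\mathsf R$ is Bob's information per snapshot, and $pN\mathsf C$ is the capacity of $M$ Gaussian channels at the received power. Hence
$$\text{lifespan}\times(\text{capacity}-\text{Bob's rate})\sim\text{key entropy}.$$
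The noiseless moment analysis of [1] suggested that a lower rate prolongs the key. Against an unrestricted eavesdropper, at fixed dimensions and received signal-to-noise ratio, the opposite holds: the unused capacity is what leaks the key.

These results are first-order statements and do not assert perfect secrecy. The attack above $L_*$ uses exhaustive search. Whether an efficient eavesdropper can reach $L_*$ is left open.

## A Proof of Theorem 1 and Corollary 2

### A.1 The Upper Bound

Let $(E_j)$ be the principal partition of $\rho$. By submodularity,
$$\rho(T)\ge\sum_j\big[\rho(E_{<j}\cup(T\cap E_j))-\rho(E_{<j})\big]\ge\sum_{i\in T}r_i.$$
Equality holds for $T=\{i:Lr_i<\log R\}$, which is an initial union of parts. This proves the identity in (3).

The snapshots are independent given $(B,C)$. For every $T$, therefore,
$$I(B;Y\mid C)\le H(B_{T^c})+\sum_\ell I(B_T;y_\ell\mid B_{T^c},c_\ell)=(N-|T|)\log R+L\rho(T).$$
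Also $0\le I(B;Y\mid C)-I(B;Y)\le H(C)=LNh/d$. It remains to bound $I(B;Y\mid C)$ from below. Since $\mathcal I_L\le N\log R$, we may assume that $\eta$ is smaller than a suitable absolute constant.

### A.2 Coarse Keys

Set
$$G=\lceil\eta^{-3}/p\rceil,\qquad\kappa=\eta^{-5},\qquad Q=\lceil e^{\eta^{-6}}\rceil,\qquad\Lambda=\log(GQ),\qquad b=\Big\lfloor\frac R{G(Q+1)}\Big\rfloor.$$
By (2), we have $\log G=O(\eta^{-1})$, $Gh=O(\eta^{-4})$, $\Lambda\asymp\eta^{-6}$, $Q\ge\log R$ and $GQ(Q+1)\le R$. Both $1/p$ and $1/(\eta h)$ are at most $G$. Both $e^\kappa$ and $Q$ exceed any fixed power of $G$.

Choose uniformly at random $G$ labelled *classes*, each made of $Q$ labelled *buckets* of $b$ blocks, with all buckets disjoint. The other blocks are *spare*, and their number lies between $Gb$ and $2R/Q$. Let $\Phi$ be this labelled partition of $[R]$ into buckets and spare singletons. It is independent of $B$.

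The *coarse key* $Z_i$ is the cell of $\Phi$ containing $B_i$. If $Z_i$ is a bucket, let $\Gamma_i$ be its class. Otherwise let $\Gamma_i=\omega_i$, where the $\omega_i$ are uniform on $[G]$ and independent of everything else.

We generate an activity pattern from $\Phi$ as follows.

1. Draw $k\sim\mathrm{Bin}(R,p)$ and set $m=\min\{Q,\lfloor k/(Gb)\rfloor\}$.
2. In each class $g$, independently activate a uniform set $\mathcal A_g$ of $m$ buckets.
3. Activate a uniform set of $k-mGb$ spare blocks.

There are enough spare blocks for the last step. The resulting $c$ is exchangeable with weight $k$, so it has the required Bernoulli law. Moreover $|m/Q-k/R|\le2/Q$, and $s_i$ is a function of $(Z_i,c)$. All classes contain the same number of active blocks, which gives
$$\text{given }(\Phi,c),\text{ the pairs }(\Gamma_i,s_i)\text{ are i.i.d. with law }\mathrm{Unif}[G]\otimes\mathrm{Bern}(k/R).\tag{5}$$

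By *side information* we mean a variable $U$ such that $c$ is independent of $(B,U)$ given $\Phi$, and $y$ has law $W(\cdot\mid s)$ given $(B,U,\Phi,c)$. The next lemma is proved in Appendix B.

**Lemma 6.** *Let $D,E\subseteq[N]$ be disjoint, and let the side information $U$ determine $\Phi$ and $Z_D$. Suppose that $\theta\ge0$ and $H(Z_J\mid U)\ge\theta\Lambda|J|$ for all $J\subseteq E$. Then*
$$I(Z_E;y\mid U,c)\ge\theta\,I(s_E;y\mid s_D,c)-O(\eta h|E|).$$

**Lemma 7 (Comparison).** *Let $D,E$ be disjoint and $r\ge0$. Suppose that*
$$I(s_T;y\mid s_{D\cup(E\setminus T)},c)\ge r|T|\quad\text{for all }T\subseteq E.\tag{6}$$
*Let the side information $U$ determine $B_D$, with $(B,U)$ independent of $(\Phi,c)$. Then*
$$I(B_E;y\mid U,c)\ge\frac r\Lambda H(Z_E\mid U,\Phi)-O(\eta h|E|).$$

*Proof.* Let $(J_j)$ be the principal partition of $J\mapsto H(Z_J\mid U,\Phi)/\Lambda$ on $E$, with slopes $\theta_j$. Given $c$, the partition $\Phi$ is independent of $(B,U,y)$. The chain rule and Lemma 6 give
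$$I(B_E;y\mid U,c)\ge\sum_jI(Z_{J_j};y\mid U,\Phi,Z_{J_{<j}},c)\ge\sum_j\theta_jI(s_{J_j};y\mid s_{D\cup J_{<j}},c)-O(\eta h|E|).$$
By (6), the mutual informations in the last sum, added over $j\ge j_0$, total at least $r|J_{\ge j_0}|$. The $\theta_j$ are nonnegative and nondecreasing. Summation by parts therefore bounds that sum below by $r\sum_j\theta_j|J_j|=rH(Z_E\mid U,\Phi)/\Lambda$. ∎

### A.3 Replacing Snapshots by Coarse Keys

Fix a part $E=E_j$ of the principal partition of $\rho$, with slope $r$, and let $D=E_{>j}$. The left side of (6) equals $\rho(E_{<j}\cup T)-\rho(E_{<j})$, so (6) holds.

Let $U_{a,\ell}$ consist of $B_D$, the first $\ell$ pairs $(c,y)$, and $a$ pairs $(\Phi,Z_E)$ built from additional independent partitions. Put $\mathcal J(a,\ell)=I(B_E;U_{a,\ell})$. For a new partition and a new snapshot,
$$\mathcal J(a+1,\ell)-\mathcal J(a,\ell)=H(Z_E\mid U_{a,\ell},\Phi),$$
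$$\mathcal J(a,\ell+1)-\mathcal J(a,\ell)=I(B_E;y\mid U_{a,\ell},c).$$
With $\beta=r/\Lambda\le1$, Lemma 7 becomes
$$\mathcal J(a,\ell+1)\ge(1-\beta)\mathcal J(a,\ell)+\beta\mathcal J(a+1,\ell)-O(\eta h|E|).$$
By induction, $\mathcal J(0,L)\ge\mathbb E\,\mathcal J(\nu,0)-O(\eta hL|E|)$, where $\nu\sim\mathrm{Bin}(L,\beta)$.

Two distinct blocks share a cell of $\Phi$ with probability at most $e^{-\Lambda}$. Entropy is at least minus the logarithm of the collision probability, so Jensen's inequality gives
$$\mathcal J(a,0)\ge-|E|\log(R^{-1}+e^{-a\Lambda})\ge|E|\big(\min\{\log R,a\Lambda\}-\log2\big).$$
Furthermore, $\mathbb E|\Lambda\nu-Lr|\le\sqrt{\Lambda Lr}\le\eta Lh+\Lambda/\eta$, and $\Lambda/\eta=O(\eta\log R)$. We conclude that
$$I(B_{E_j};Y\mid B_{E_{>j}},C)\ge|E_j|\big[\min\{\log R,Lr\}-O(\eta(\log R+Lh))\big].\tag{7}$$
Summing over $j$ proves Theorem 1.

The equivocation formula in Corollary 2 is immediate. Summing (7) over the expired parts, and adding $H(C)$, bounds $H(B_X\mid Y)$. The last claim follows from $D(P\|P^\circ)=L\rho([N])-I(B;Y\mid C)$ and $\rho([N])=\sum_ir_i$. ∎

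## B Proof of Lemma 6

We first record a variance bound.

**Lemma 8.** *Let $\zeta_1,\dots,\zeta_n$ be i.i.d. Let $\varphi$ be an independent random map into a finite set, such that $\varphi(\zeta_1)$ has the same law $\mu$ for every realization of $\varphi$. Let the entries of $\psi$ form an orthonormal basis of the mean-zero functions in $L^2(\mu)$. For an independent copy $\varphi'$, put*
$$K=\mathbb E_\zeta\big[\psi(\varphi(\zeta_1))\psi(\varphi'(\zeta_1))^{\mathsf T}\big].$$
*Then $\mathbb E_\varphi f(\varphi(\zeta_1),\dots,\varphi(\zeta_n))$ has mean $\int f\,d\mu^n$ and variance at most $(\|\mathbb EK\|+\mathbb E\|K\|^2)\int f^2d\mu^n$.*

*Proof.* The mean is clear. Expand $f$ in the tensor basis, with coefficient vector $f_S$ for each $S\subseteq[n]$. The variance equals $\sum_{S\neq\emptyset}f_S^{\mathsf T}\,\mathbb E[K^{\otimes|S|}]f_S$. Since $\|K\|\le1$, the matrices with $|S|\ge2$ have norm at most $\mathbb E\|K\|^2$. ∎

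We now prove Lemma 6, with $n=|E|\ge1$.

**Step 1: Dividing the channel information among coordinates.** Let $\tau:[G]\to\{0,\dots,G-1\}$ be an independent uniform bijection, and put $t_j=\tau(\Gamma_j)$ for $j\in[N]$. For $i\in E$, define
$$P_i=\{j\in E:t_j<t_i\},\qquad O_i=(k,t_i,P_i,s_{D\cup P_i},y),\qquad a_i=I(s_i;O_i\mid k)\in[0,h].$$
By (5), the $t_j$ are i.i.d. uniform and independent of $(k,s,y)$.

Let $f_i(u)=I(s_i;y,s_{D\cup P}\mid P,k)$, where $P$ contains each element of $E\setminus\{i\}$ independently with probability $u$. This function is nondecreasing, takes values in $[0,h]$, and satisfies $a_i=G^{-1}\sum_{t<G}f_i(t/G)$. The chain rule in a uniformly random order gives $\sum_i\int_0^1f_i=I(s_E;y\mid s_D,k)$. The law of $(s,y)$ depends on $c$ only through $k$. Hence
$$\sum_ia_i\ge I(s_E;y\mid s_D,c)-nh/G.\tag{8}$$

**Step 2: Selecting uncertain coordinates.** Number $E$ as $1,\dots,n$ so that $a_1\ge\dots\ge a_n$. Put $\mathcal G_i=(U,Z_1,\dots,Z_{i-1})$ and
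$$F_i=\mathbf 1\{Z_i\text{ is a bucket and }P(Z_i\mid\mathcal G_i)\le e^{-2\kappa}\}.$$
At most $e^{2\kappa}$ cells have conditional probability above $e^{-2\kappa}$. Distinguishing these cells, the other buckets and the other spare blocks yields
$$H(Z_i\mid\mathcal G_i)\le\log3+2\kappa+\Lambda\,\mathbb EF_i+(2/Q)\log R\le\Lambda\big(\mathbb EF_i+O(\eta)\big).$$
In particular $\theta\le2$. By hypothesis, $\sum_{i\le j}H(Z_i\mid\mathcal G_i)\ge\theta\Lambda j$ for every $j$. Summation by parts gives
$$\sum_ia_i\,\mathbb EF_i\ge\theta\sum_ia_i-O(\eta hn).\tag{9}$$

Let $V=(U,\Gamma_E,F_E,\tau)$. The pair $(V,s_E)$ is a function of $(U,c,Z_E,\omega,\tau)$, and $(\omega,\tau)$ is independent of $(B,U,c,y)$. Thus $I(Z_E;y\mid U,c)\ge I(s_E;y\mid V,c)$.

Expand the right side by the chain rule in the lexicographic order of $(t_i,i)$, which is determined by $V$. Let $\mathcal H_i$ consist of $V$, $c$ and the entries of $s_E$ preceding $i$ in this order. Conditional mutual information is nonnegative for each value of $\mathcal H_i$, so we may discard the event $F_i=0$. Also, $O_i$ is a function of $(\mathcal H_i,y)$, and entropy is at most cross-entropy. With $\xi_i=-\log P(s_i\mid O_i)$, we obtain
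$$I(Z_E;y\mid U,c)\ge\sum_i\mathbb E\big[F_i\,h(P(s_i=1\mid\mathcal H_i))\big]-\sum_i\mathbb E[F_i\xi_i].\tag{10}$$

**Step 3: The selected bits have almost full entropy.** Let $c^{(g)}$ consist of $k$ and the values of $c$ outside the buckets of class $g$. Let $s^{(g)}$ be $s_E$ with the entries lying in those buckets set to zero. Define
$$\mathcal K_i=(V,Z_{<i},c^{(\Gamma_i)},s^{(\Gamma_i)}),$$
and let $\pi_i$ be the law of $Z_i$ given $\mathcal K_i$. When $F_i=1$, this law is supported on the buckets of class $\Gamma_i$.

Given $(\mathcal K_i,Z_i)$, the set $\mathcal A=\mathcal A_{\Gamma_i}$ is still a uniform $m$-subset of those buckets. Moreover, $(\mathcal K_i,\mathcal A)$ determines $\mathcal H_i$. By concavity, the $i$th term of the first sum in (10) is at least $\mathbb E[F_i\,h(\pi_i(\mathcal A))]$.

Let $w_i$ be the total mass of the atoms of $\pi_i$ larger than $e^{-\kappa}$. Suppose that $F_i=1$ and $w_i<1$, and let $\pi'$ be the normalized remainder of $\pi_i$. Over the choice of $\mathcal A$, the variable $\pi'(\mathcal A)$ has mean $u=m/Q$ and variance at most $u(1-u)e^{-\kappa}/(1-w_i)$. Bounding binary relative entropy by the $\chi^2$ divergence shows that
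$$h(u)-\mathbb E_{\mathcal A}h(\pi'(\mathcal A))\le\frac{e^{-\kappa}}{1-w_i}.$$
Concavity then gives $\mathbb E_{\mathcal A}h(\pi_i(\mathcal A))\ge(1-w_i)h(m/Q)-e^{-\kappa}$, which also holds when $w_i=1$. Since $|h(u)-h(v)|\le2\sqrt{|u-v|}$, we have $\mathbb E|h(m/Q)-h|=O(Q^{-1/2})$.

It remains to bound $\mathbb E[F_iw_i]$, which is the probability that $F_i=1$ and $\pi_i(Z_i)>e^{-\kappa}$. On this event, $\log[\pi_i(Z_i)/P(Z_i\mid\mathcal G_i)]>\kappa$. The negative part of a log-likelihood ratio has mean at most $1$, so
$$\mathbb E[F_iw_i]\le\frac{I(Z_i;\mathcal K_i\mid\mathcal G_i)+1}{\kappa}.$$
Since $V$ determines $\Gamma_i$, the chain rule gives
$$\sum_iI(Z_i;\mathcal K_i\mid\mathcal G_i)\le I(Z_E;V\mid U)+\sum_{g=1}^GI(Z_E;c^{(g)},s^{(g)}\mid V)\le n\log(2G)+Gnh.$$
Here we used that $c^{(g)}$ is independent of $Z_E$ given $V$, and that each entry of $s^{(g)}$ equals $1$ with probability at most $p$. Hence $\sum_i\mathbb E[F_iw_i]=O(\eta n)$, and
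$$\sum_i\mathbb E\big[F_i\,h(P(s_i=1\mid\mathcal H_i))\big]\ge h\sum_i\mathbb EF_i-O(\eta hn).\tag{11}$$

**Step 4: The selection is almost uncorrelated with the loss.** We show that
$$\mathbb E[F_i\xi_i]\le\mathbb EF_i\,\mathbb E\xi_i+O(\eta h).\tag{12}$$

Put $q=P(s_i=1\mid O_i)$, so that $\mathbb Eq=p$. Splitting at $q=p^2$ shows that $q\log^2q\le4q\log^2p+O(p)$. Also $(1-q)\log^2(1-q)\le q$. Thus $\mathbb E\xi_i^2=O(p\log^2p)$.

The event $k/R\notin[p/2,3/4]$ has probability $O(1/(pR))$. By Cauchy–Schwarz, it contributes $O(\eta h)$ to (12). Fix $k$ outside this event.

For $0\le t<G$ and $v\in\{0,1\}$, and when $Z_i$ is a bucket, let
$$X_{t,v}=\mathbb E[\xi_i\mid U,B,\omega,k,t_i=t,s_i=v].$$
After averaging over $y$, the loss is a fixed function of the pairs $(\mathbf 1\{t_j<t\},s_j)$, $j\in[N]\setminus\{i\}$. Condition on $\Phi$ and on the bucket $Z_i$. These pairs are the images of the i.i.d. variables $\zeta_j=(Z_j,\Gamma_j)$ under a common random map $\varphi$. The map is given by $(\tau,c)$, conditioned on $t_i=t$ and $s_i=v$, and is independent of the $\zeta_j$. By (5), Lemma 8 applies to $X_{t,v}$ with $\mu=\mathrm{Bern}(t/G)\otimes\mathrm{Bern}(k/R)$.

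Let $\chi_1,\chi_2$ be the two standardized coordinates under $\mu$, and take $\psi=(\chi_1,\chi_2,\chi_1\chi_2)$. For $t=0$, keep only $\chi_2$. On each event $\{\Gamma_j=g\}$, the function $\chi_1\circ\varphi$ is constant and $\chi_2\circ\varphi$ has mean zero. Hence $K$ is block diagonal, with a scalar block $K_1$ for $\chi_1$ and a remaining block $K_2$.

For the first block, $K_1=(GH-t^2)/(t(G-t))$, where $H$ is the intersection size of two independent uniform $t$-subsets of a set of size $G-1$. Its moments are
$$\mathbb EH=\frac{t^2}{G-1},\qquad\operatorname{Var}H=\frac{t^2(G-1-t)^2}{(G-1)^2(G-2)}.$$
Thus $0\le\mathbb EK_1\le1/(G-t)$ and $\operatorname{Var}K_1=O(1/G)$.

For the second block, $\|K_2\|\le\max_g|\gamma_g|$, where $\gamma_g$ is the correlation of $\chi_2\circ\varphi$ and $\chi_2\circ\varphi'$ given $\Gamma_j=g$. Explicitly,
$$\gamma_g=\frac{|\mathcal A_g\cap\mathcal A_g'|/Q-(m/Q)^2+O(1/Q)}{(k/R)(1-k/R)}.$$
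The intersection size has mean $m^2/Q+O(1)$ and variance at most $Q$. This remains true in the class where the status of one bucket is prescribed. Therefore $\mathbb E\|K_2\|^2=O(G/(p^2Q))=O(G^{-2})$.

Lemma 8 now shows that $X_{t,v}$ has conditional mean $\mathbb E[\xi_i\mid k,t,v]$ and conditional variance $O(\mathbb E[\xi_i^2\mid k,t,v]/(G-t))$. Consequently,
$$\mathbb E[F_iX_{t,v}]\le\mathbb EF_i\,\mathbb E[\xi_i\mid k,t,v]+O\bigg(\sqrt{\frac{\mathbb E[\xi_i^2\mid k,t,v]}{G-t}}\bigg).$$

Given $(U,B,\omega,k)$ with $F_i=1$, the pair $(t_i,s_i)$ has law $\mathrm{Unif}\otimes\mathrm{Bern}(m/Q)$. This is at most $1+O(1/(pQ))$ times its law given $k$ alone. Recall also that $F_i$ is independent of $k$. Averaging over $(k,t,v)$ and applying Cauchy–Schwarz proves (12), because
$$\sqrt{\frac{\log G}{G}\,\mathbb E\xi_i^2}=O\big(\eta p\log(1/p)\big)=O(\eta h).$$

Finally, $\mathbb E\xi_i=H(s_i\mid k)-a_i\le h-a_i$. Substituting (11) and (12) into (10) gives the lower bound $\sum_ia_i\mathbb EF_i-O(\eta hn)$. Equations (9) and (8) complete the proof. ∎

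## C Proof of Proposition 3

Obtain a balanced key $B'$ from $B$ by choosing the excess coordinates of each overfull block uniformly and assigning them uniformly to the vacancies. By symmetry, $B'$ is uniform among balanced keys. The set $X$ of moved coordinates has $\mathbb E|X|\le N/(2\sqrt d)$. Hence $V=(X,B_X,B'_X)$ has entropy at most $N\log2+Nd^{-1/2}\log R$.

Conditioning on $V$ changes either leakage by at most $H(V)$. Given $V$, the two keys determine each other.

Use the same patterns, amplitudes and noise in both systems, and let $Y^-$ be their common output when the coordinates in $X$ are set to zero. Given $(C,V)$, or given $(C,V,B)$, the removed entries are Gaussian with known support and are independent of $Y^-$. Restoring them increases the conditional differential entropy by their mutual information with the output. By Hadamard's inequality, this lies between $0$ and $\frac12Lp\,\mathbb E|X|\log(1+a^2/\sigma^2)$. In each system, the leakage given $(C,V)$ is the difference of these two conditional entropies. The claim follows. ∎

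## D Proofs for the Gaussian Channel

We use Gaussian concentration: a $\lambda$-Lipschitz function of independent standard Gaussians deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\lambda^2)}$.

### D.1 Proof of Proposition 4

For a fixed matrix,
$$\rho_A(T)=I(x;y\mid s_{T^c},c)-I(x;y\mid s).$$
By [15], the gradient of either term with respect to $A$ is $\sigma^{-2}A\Omega$, where $\Omega$ is the corresponding mean posterior covariance of $x$. Comparing with the estimator $0$ of $x$ and the estimator $y$ of $Ax$ gives $\Omega\preceq pI$ and $A\Omega A^{\mathsf T}\preceq\sigma^2I$. Thus $\|A\Omega\|_F^2\le pM\sigma^2$.

It follows that $\rho_A(T)$ is $(2\sqrt p/\sigma)$-Lipschitz in $\sqrt MA$. A union bound over $T$ yields
$$\mathbb E\max_T|\rho_A(T)-\mathbb E\rho_A(T)|=O(\sqrt{pN}/\sigma).$$
The function $\mathbb E\rho_A(T)$ is submodular and depends only on $|T|$, so it is concave in $|T|$. For this function, the minimum in (3) is attained at $\emptyset$ or $[N]$. Apply Theorem 1 for each $A$ and average. ∎

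### D.2 A Single Snapshot

**Lemma 9.** *Under (4), $I(x;y\mid A,c)\sim pN\mathsf C$ and $\Delta\sim pN(\mathsf C-\mathsf R)$. This remains true if the noise level only converges to $\sigma>0$.*

*Proof.* The Marchenko–Pastur theorem gives
$$I(x;y\mid A,s)=\tfrac12\mathbb E\log\det(I+\sigma^{-2}A_s^{\mathsf T}A_s)\sim pN\mathsf R,$$
so only the first claim is needed. Each output entry has variance $\sigma^2+pN/M$. The Gaussian maximum entropy bound gives the upper estimate.

For the lower estimate, condition on $c$ and put $\hat p=|c|/R$. Since $\hat p/p\to1$ in probability, it suffices to treat deterministic sequences with $\hat p/p\to1$. Let $A_i$ be the $i$th column, and set
$$u_i=\Big\langle \frac{A_i}{\|A_i\|},\,y-\sum_{j<i}A_jx_j\Big\rangle=\|A_i\|x_i+\sqrt{\sigma^2+\|x_{>i}\|^2/M}\;g,$$
where $g$ is standard Gaussian and independent of $(x,A_i)$. The entries of $x$ are independent, so
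$$I(x;y\mid A)\ge\sum_iI(x_i;u_i)\ge\hat p\sum_iD\big(P_{x_i,u_i\mid s_i=1}\,\big\|\,\mathcal N(0,1)\otimes P_{u_i}\big).$$

Suppose that $i/N\to t$, and put $v=\sigma^2+(1-t)/\alpha$. The first law converges weakly to that of $(z,z+\sqrt v g)$, with $z$ an independent standard Gaussian. The second converges to $\mathcal N(0,1)\otimes\mathcal N(0,v)$. The divergence between these limits is $1/(2v)$. Lower semicontinuity and Fatou's lemma give
$$\liminf\frac{I(x;y\mid A)}{pN}\ge\int_0^1\frac{dt}{2(\sigma^2+(1-t)/\alpha)}=\mathsf C.\qquad∎$$

In particular, $L_*\Delta\sim N\log R$. By (4), the error term in Proposition 4 satisfies
$$\mathcal E+L\sqrt{pN}/\sigma=o\big(L_*pN/\log(1/p)\big)\qquad\text{when }L=O(L_*).\tag{13}$$

### D.3 Theorem 5 below the Threshold

Eve's error is the same for all messages and is nonincreasing in $L$. We may therefore take $L=\lfloor(1-\varepsilon)L_*\rfloor$ and consider $x_L$. Put $L'=\lfloor(1-\varepsilon/2)L_*\rfloor$, and choose $\gamma>1$ with $(1-\varepsilon/2)(\gamma\mathsf C-\mathsf R)<\mathsf C-\mathsf R$.

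Append independent rows with $\mathcal N(0,1/M)$ entries to obtain a matrix $A^+$ with $M^+=\lceil\gamma M\rceil$ rows. Write the outputs as $y^+_\ell=(y_\ell,y'_\ell)$ for $\ell\le L'$, and let $C$ include all $L'$ patterns. After rescaling, this is the same model with limiting parameters $(\gamma\alpha,\sigma/\sqrt\gamma)$. Its constants satisfy $\mathsf C^+=\gamma\mathsf C$ and $\mathsf R^+\ge\mathsf R$. Hence $L'\Delta^+\le N\log R$ eventually, and Proposition 4 gives
$$\sum_{\ell\le L'}I(y^+_\ell;y^+_{<\ell}\mid A^+,C)=L'\Delta^+-I(B;y^+_{\le L'}\mid A^+,C)=o(L_*pN).$$

The summands are nonnegative and, by exchangeability, nondecreasing. The $L$th summand is therefore $o(pN)$. By Lemma 9,
$$\begin{aligned}I(x_L;y'_L\mid Y,A^+,C)&=I(x_L;y_L'\mid y_L,A^+,C)-I(y'_L;y_{<L}\mid y_L,A^+,C)\\&\ge\big((\gamma-1)\mathsf C-o(1)\big)pN.\end{aligned}$$

Let $\mathsf m=\mathbb E\|x_L-\mathbb E[x_L\mid Y,A]\|^2$. The new rows are independent of $(x_L,Y,A)$. Subtracting Eve's prediction from $y_L'$ thus leaves entries of variance $\sigma^2+\mathsf m/M$. The left side above is consequently at most
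$$\frac{M^+-M}2\log\Big(1+\frac{\mathsf m}{M\sigma^2}\Big).$$
Comparing the two bounds gives $\mathsf m\ge(1-o(1))pN$. The zero estimator gives $\mathsf m\le pN$. ∎

### D.4 Theorem 5 above the Threshold, and Bob's Error

Given $(A,s)$, the output is $\mathcal N(0,\Sigma_s)$ with $\Sigma_s=\sigma^2I+A_sA_s^{\mathsf T}$. Let $\hat x(T)$ minimize $\|y-Av\|^2+\sigma^2\|v\|^2$ over vectors $v$ supported on $T$. Then $\hat x(s)=\mathbb E[x\mid y,A,s]$. Its error is
$$\sigma^2\,\mathbb E\operatorname{tr}(\sigma^2I+A_s^{\mathsf T}A_s)^{-1}\sim pN\mathsf D.$$
Given $(y,A,s)$, the message is independent of the key and of the other snapshots. Neither Bob nor Eve can therefore do better.

**Lemma 10.** *Assume (4). Let $S$ collect the supports of $n=O(L_*)$ snapshots, whose amplitudes and noise are independent of $(S,U,A)$. Suppose that*
$$H(S\mid U,A)=o\big(npN/\log(1/p)\big).$$
*Then these messages can be estimated from $U$, $A$ and their outputs with average mean squared error at most $(\mathsf D+o(1))pN$.*

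For Bob, apply the lemma with $n=1$ and $U=B$, since $H(s\mid B)\le Nh/d$.

For Eve, we may take $L=\lceil(1+\varepsilon)L_*\rceil$. Let $U$ be the first $\lceil(1+\varepsilon/2)L_*\rceil$ outputs, and let $S$ be the remaining supports. Proposition 4 and (13) show that $H(S\mid U,A)\le H(B\mid U,A)+nNh/d$ is small enough. Exchangeability turns the average bound into a bound for each message. This completes Theorem 5, subject to the lemma.

*Proof of Lemma 10.* **Separating supports.** Let $s,s'$ be fixed supports of size at most $2pN$, and put $\phi(t)=\log\det((1-t)\Sigma_s+t\Sigma_{s'})$. The Bhattacharyya distance between their output laws is
$$\mathsf b(s,s')=\tfrac12\phi(\tfrac12)-\tfrac14\phi(0)-\tfrac14\phi(1).$$
With $\lambda=\sigma^2+\|A_{s\cup s'}\|^2$, we have $-\phi''\ge\|\Sigma_s-\Sigma_{s'}\|_F^2/\lambda^2$. By Cauchy–Schwarz,
$$\mathbb E\,\mathsf b(s,s')\ge\frac{(\mathbb E\|\Sigma_s-\Sigma_{s'}\|_F)^2}{16\,\mathbb E\lambda^2}\ge c_0|s\triangle s'|$$
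for a constant $c_0>0$. Indeed, $\mathbb E\lambda^2=O(1)$, and each off-diagonal entry of $\Sigma_s-\Sigma_{s'}$ has mean absolute value of order $\sqrt{|s\triangle s'|}/M$.

For diagonal $0\preceq\Theta\preceq I$, the gradient of $\log\det(\sigma^2I+A\Theta A^{\mathsf T})$ in $A$ has Frobenius norm at most $\sqrt M/\sigma$. Gaussian concentration and a union bound over at most $4^N$ pairs show that, with probability tending to one,
$$\mathsf b(s,s')\ge c_0|s\triangle s'|-O(\sqrt N)\quad\text{for all such }s,s'.\tag{14}$$

**Decoding the supports.** By (4) and the hypothesis, we can choose $\zeta$ and $\delta$ with
$$H(S\mid U,A)+n\sqrt N=o(\zeta),\qquad\zeta=o(\delta npN),\qquad\delta\log(1/p)\to0.$$
List all $S'$ with $P(S'\mid U,A)\ge e^{-\zeta}$ whose supports each have size at most $2pN$. The list has at most $e^\zeta$ members. By the Markov and Chebyshev inequalities, it misses $S$ with probability at most $H(S\mid U,A)/\zeta+O(n/(pR))=o(1)$.

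Select the member $\hat S$ that maximizes the likelihood of the $n$ outputs. Given $(S,U,A)$, a candidate $S'$ has likelihood at least that of $S$ with probability at most $\exp(-\sum_\ell\mathsf b(s_\ell,s'_\ell))$. By (14) and a union bound, $\hat S$ differs from $S$ in $O(\zeta)$ entries with probability tending to one. For a uniformly chosen snapshot, it follows that $|\hat s\triangle s|\le\delta pN$ with probability tending to one.

**Estimating the amplitudes.** Put $u=\hat x(s\cup\hat s)$ and $e'=y-A\hat x(s)$. The normal equations give
$$\|u-\hat x(s)\|\le\sigma^{-2}\|A_{\hat s\setminus s}^{\mathsf T}e'\|.$$
Comparing the objective at $\hat x(\hat s)$ and at the restriction of $u$ to $\hat s$ gives
$$\sigma^2\|\hat x(\hat s)-u\|^2\le(\sigma^2+\|A_s\|^2)\,\|u_{s\setminus\hat s}\|^2.$$

Given $(s,A_s,y)$, the variables $\langle A_i,e'\rangle$ for $i\notin s$ are centered Gaussians of variance at most $\|y\|^2/M$. Given $(A,s)$, the entries of $\hat x(s)$ are centered Gaussians of variance at most $1$. Both $\|y\|^2/M$ and $\|A_s\|$ are bounded in probability.

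Among $N$ possibly dependent centered Gaussians of variance at most $1$, the $q$ largest squares have expected sum $O(q\log(eN/q))$. For $q=\lceil\delta pN\rceil$, this is $o(pN)$. The two displayed inequalities therefore give $\|\hat x(\hat s)-\hat x(s)\|^2=o(pN)$ in probability.

Both estimates have norm at most $\|y\|/\sigma$, and $\|y\|^2/(pN)$ is bounded in $L^2$. The same bound thus holds in expectation, which proves the lemma. ∎
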